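\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Hy}{\mathcal{H}}
\newcommand{\St}{\mathrm{St}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\hT}{\widehat{T}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{ur}[theorem]{Stepsize Rule}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{Retraction-Based Gradient Projection Algorithms\\ on Lipschitz Domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
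\maketitle

\begin{abstract}
Xu and Wu proved that gradient projection on a Riemannian manifold accumulates only at stationary points when the feasible set is convex with respect to the chosen retraction. We remove the convexity assumption on the set while keeping their algorithm, their convex subproblems and their four stepsize rules. For every Lipschitz domain and every retraction, we construct convex fibers for which all limit points are Clarke stationary. This class of sets is exact: a closed set carries a continuous bundle of full-dimensional feasible convex fibers if and only if it is a Lipschitz domain, and such a bundle can guarantee Bouligand stationarity if and only if the domain is Clarke regular. Our fibers also give an iteration bound independent of the dimension and of the smoothness of the boundary. For subanalytic problems and $C^2$ retractions they give convergence of the whole sequence, which can fail under the axioms of Xu and Wu. We apply the results to weighted low-rank approximation with nonsmooth, nonconvex constraints.
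\end{abstract}

\section{Introduction}

This paper studies on which feasible sets the gradient projection algorithms of Xu and Wu \cite{XW} can be made to work. In Section \ref{sec-sets}, we construct convex fibers over an arbitrary Lipschitz domain for an arbitrary retraction. In Section \ref{sec-alg}, we give the convergence results and show in what sense they cannot be improved. Section \ref{sec-wlra} applies them to weighted low-rank approximation. The proofs are in the appendices.

\textbf{Related Work and Our Contributions.} The algorithms of \cite{XW} extend the classical ones in \cite{Bertsekas}. At a feasible point $x$, they project a multiple of the negative gradient onto a convex fiber $C_x\subset T_xM$ and apply a retraction $R$. Propositions 3.7 and 3.9 of \cite{XW} state that every limit point is stationary if the feasible set $C$ is \emph{$R$-convex}. This assumption forces $R_x^{-1}(C)$ to be convex near the origin for every $x\in C$. It excludes an annulus for the standard retraction of the plane, and an L-shaped polygon for every retraction. On Hadamard manifolds, a projected gradient method and its complexity are studied in \cite{FGGL}.

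There are two established ways to treat nonconvex sets in $\R^n$. The first is to project onto the set itself. Olikier and Waldspurger \cite{OW} proved that this method, with backtracking along the projection arc, accumulates at Bouligand stationary points on every closed set. It needs a global solution of a nonconvex projection problem at each trial, and it supplies no feasible segment along which to search. The second way is to use convex inner approximations, as in the moving balls method \cite{AST}. Bolte and Pauwels \cite{BP} proved convergence of its iterates for smooth semialgebraic data with Lipschitz gradients under a constraint qualification. Davis, Drusvyatskiy and Shi \cite{DDS} analyzed set approximations and retractions for proximally smooth sets. These constructions rely on a curvature bound for the constraints.

We follow the second way, with no curvature bound and no regularity of the boundary beyond the Lipschitz condition. Our contributions are the following.
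\begin{enumerate}
\item We construct continuous convex fibers on every Lipschitz domain for every retraction, and prove stationarity of the limit points for all four stepsize rules (Theorems \ref{thm-existence} and \ref{thm-limit}). Theorem \ref{thm-limit} contains both propositions of \cite{XW}. It also carries the monotone result of \cite{OW}, for $C^1$ objectives and a fixed initial trial step, to manifolds.
\item We prove the converse statements. They identify exactly the sets that the framework can treat with continuous full-dimensional fibers, and show that the answer does not depend on the retraction (Theorem \ref{thm-existence} and Corollary \ref{cor-iff}).
\item We strengthen the conclusion to an iteration bound and, for subanalytic data, to convergence of the whole sequence (Theorems \ref{thm-complexity} and \ref{thm-whole}). The latter is false for general $R$-convexity bundles (Proposition \ref{prop-examples}).
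\end{enumerate}

Several ideas are borrowed. Collecting first-order information over a ball goes back to Goldstein \cite{Goldstein}; see \cite{GJ} for Lipschitz constraints. Our construction combines the directions obtained at all radii into a single feasible convex set. Checking the Armijo test at one fixed small scale is the device of \cite{OW}. The quadratic tolerance in Definition \ref{def-ample} is modeled on \cite{DDS}. The proof of Theorem \ref{thm-whole} selects a curve through the level sets, as in Kurdyka \cite{Kurdyka}, and ends with the length estimate of Absil, Mahony and Andrews \cite{AMA}. The link between failure of Clarke regularity and spurious limits of first-order methods was studied in \cite{LKB}.

\section{Feasible Bundles on Lipschitz Domains}\label{sec-sets}

Throughout, $M$ is a smooth finite-dimensional Riemannian manifold and $C\subset M$ is nonempty and closed. We fix a retraction $R$, that is, a $C^1$ map $R:TM\to M$ whose restrictions $R_x$ to the tangent spaces satisfy $R_x(0)=x$ and $dR_x|_0=\mathrm{id}$. We write $\|\cdot\|$ for the Riemannian norm and set
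\[
D_x=R_x^{-1}(C)\subset T_xM .
\]

We start with some facts about tangent cones. Let $D\subset\R^n$ be closed and $y\in D$. The \emph{Bouligand cone} $T_D(y)$ consists of the limits of $(y_j-y)/t_j$ with $y_j\in D$ and $t_j\downarrow0$. The \emph{Clarke cone} $\hT_D(y)$ consists of those $v$ such that, for all $y_j\to y$ in $D$ and $t_j\downarrow 0$, there are $v_j\to v$ with $y_j+t_jv_j\in D$. The polar of a cone $K$ is denoted by $K^\circ$. A \emph{limiting normal} at $y$ is a limit of vectors $n_j\in T_D(y_j)^\circ$ with $y_j\to y$ in $D$.

\begin{proposition}[{\cite[Theorems 6.26 and 6.28]{RW}, \cite{Rock}}]\label{prop-cones}
\leavevmode
\begin{enumerate}
\item $\hT_D(y)$ is a closed convex cone contained in $T_D(y)$. It contains $v$ if and only if $\dist(v,T_D(y'))\to0$ as $y'\to y$ in $D$.
\item $\hT_D(y)$ is the polar of the cone of limiting normals at $y$.
\item $v$ is interior to $\hT_D(y)$ if and only if there is an $\varepsilon>0$ such that $y'+tv'\in D$ whenever $y'\in D$, $|y'-y|<\varepsilon$, $|v'-v|<\varepsilon$ and $0\le t<\varepsilon$.
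\item At a boundary point $y$, the cone $\hT_D(y)$ has nonempty interior if and only if, in suitable linear coordinates, $D$ coincides near $y$ with the epigraph of a Lipschitz function.
\end{enumerate}
\end{proposition}

Both cones transform by the differential under $C^1$ diffeomorphisms, so they are defined for closed subsets of $M$. Let $\Hy_x$ be the interior of $\hT_C(x)$. By Proposition \ref{prop-cones}(3), the set $\Hy=\bigcup_{x\in C}\Hy_x$ is open in $TM|_C$. We call $C$ a \emph{Lipschitz domain} if $\Hy_x\ne\emptyset$ for all $x\in C$, and \emph{regular} if $\hT_C(x)=T_C(x)$ for all $x\in C$.

\begin{definition}\label{def-bundle}
A \emph{feasible bundle} on $C$ is a family $\{C_x\}_{x\in C}$ of closed sets with $0\in C_x\subset D_x$. It is
\begin{enumerate}
\item \textbf{star-shaped} if $\alpha C_x\subset C_x$ for all $x\in C$ and $\alpha\in[0,1]$;
\item \textbf{convex} if all $C_x$ are convex, and \textbf{solid} if all $C_x$ have nonempty interior;
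\item \textbf{projectively continuous} if it is convex and the nearest point map $(x,w)\mapsto\Pi_{C_x}(w)$ is continuous on $TM|_C$.
\end{enumerate}
\end{definition}

An $R$-convexity bundle \cite[Definition 2.3]{XW} is a projectively continuous feasible bundle that is also \emph{locally surjective}: each $R_x$ maps a neighborhood of $0$ in $C_x$ homeomorphically onto a neighborhood of $x$ in $C$. Local surjectivity makes the fibers large enough for stationarity to be meaningful, but it is also what forces $C$ to be locally convex. We now obtain sufficiently large fibers in another way.

Let $C$ be a Lipschitz domain. Fix a continuous function $r:C\to(0,\infty)$ such that, for each $x\in C$, there is an $e_x\in T_xM$ satisfying
\begin{equation}\label{eq-radius}
dR_x|_y\text{ is invertible and }dR_x|_y(e_x)\in\Hy\qquad\text{for all }y\in D_x\text{ with }\|y\|\le r(x).
\end{equation}
Such a function exists by Lemma \ref{lem-radius}.

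\begin{definition}\label{def-shift}
A vector $v\in T_xM$ with $\|v\|\le r(x)$ is a \emph{shift} at $x\in C$ if
\[
y\in D_x,\quad \tau\ge0,\quad \|y\|<\|v\|,\quad \|y+\tau v\|<\|v\|\qquad\Longrightarrow\qquad y+\tau v\in D_x .
\]
Let $S_x$ be the set of shifts at $x$ and $G_x$ its convex hull. We call $\{G_x\}_{x\in C}$ the \emph{shift bundle}.
\end{definition}

Thus $v$ is a shift if motion in the direction $v$ preserves feasibility inside the open ball of radius $\|v\|$. Note that $0\in S_x$ and $\alpha S_x\subset S_x$ for $\alpha\in[0,1]$.

\begin{theorem}\label{thm-existence}
Let $R$ be any retraction on $M$.
\begin{enumerate}
\item If $C$ is a Lipschitz domain, then the shift bundle is a solid, projectively continuous feasible bundle, and the closed cone generated by $G_x$ is $\hT_C(x)$.
\item Every projectively continuous feasible bundle on a closed set $C$ satisfies $C_x\subset\hT_C(x)$ for all $x\in C$.
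\end{enumerate}
In particular, a closed set carries a solid, projectively continuous feasible bundle if and only if it is a Lipschitz domain.
\end{theorem}

Our results apply to every bundle that is roughly as large as the shift bundle. No continuity is required of it.

\begin{definition}\label{def-ample}
A star-shaped feasible bundle on a Lipschitz domain is \emph{ample} if, for every compact $K\subset C$, there are $\kappa\in(0,1]$ and $\Lambda\ge0$ such that
\[
\dist(\kappa v,C_x)\le\Lambda\|v\|^2\qquad\text{for all }x\in K\text{ and }v\in S_x .
\]
\end{definition}

\begin{remark}\label{rk-scope}
\leavevmode
\begin{enumerate}
\item The shift bundle is ample. So is every star-shaped bundle whose fibers agree with $D_x$ in balls of locally uniform radius. Section \ref{sec-wlra} gives an ample bundle defined by explicit convex inequalities.
\item For an $R$-convexity bundle, local surjectivity shows that $C_x$ generates $T_C(x)$ as a closed cone. By Theorem \ref{thm-existence}(2), an $R$-convex set is regular, and it is a Lipschitz domain if its fibers are solid.
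\item A regular Lipschitz domain need not be $R$-convex for any $R$. Take the epigraph of a $1$-Lipschitz function $\varphi$ on $\R$ that is $C^1$ away from $0$, satisfies $\varphi(t)=|t|+o(|t|)$, and has $\varphi'(t_j)=0$ along some $t_j\downarrow0$. Both tangent cones at the origin equal $\{(a,b):b\ge|a|\}$, so the set is regular. The tangent direction of its boundary has no limit from the right at the origin, so the set is not locally $C^1$-diffeomorphic to a convex set.
\end{enumerate}
\end{remark}

\section{Gradient Projection Algorithms on Feasible Bundles}\label{sec-alg}

In this section, (1) $f:M\to\R$ is $C^1$; (2) $\{C_x\}$ is a feasible bundle on $C$; (3) $s>0$ and $\beta,\sigma\in(0,1)$ are fixed.

\subsection{The algorithm}
For $x\in C$ and $t>0$, let $d_x(t)$ be a point of $C_x$ nearest to $-t\nabla f(x)$. It is unique if $C_x$ is convex. Otherwise, ties are broken arbitrarily.

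\begin{algorithm}[H]
\caption{Gradient Projection on a Feasible Bundle \cite{XW}}\label{alg}
\begin{algorithmic}[1]
\Require $x_0\in C$ and one of Stepsize Rules \ref{ur-min}--\ref{ur-const}
\For{$k=0,1,2,\ldots$}
\State Choose $u_k=\alpha_k d_{x_k}(s_k)$ by the stepsize rule
\State $x_{k+1}\gets R_{x_k}(u_k)$
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Stepsize rules for Algorithm \ref{alg}}
The four rules are those of \cite{XW}. A vector $u\in C_x$ \emph{passes the Armijo test} if
\[
f(x)-f(R_x(u))\ge-\sigma\langle\nabla f(x),u\rangle .
\]

\begin{ur}[Limited Minimization]\label{ur-min}
$u_k$ minimizes $f\circ R_{x_k}$ on the segment from $0$ to $d_{x_k}(s)$.
\end{ur}

\begin{ur}[Armijo Along the Feasible Direction]\label{ur-dir}
$u_k$ is the first of the vectors $\beta^jd_{x_k}(s)$, $j=0,1,\dots$, that passes the Armijo test.
\end{ur}

\begin{ur}[Armijo Along the Projection Arc]\label{ur-arc}
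$u_k$ is the first of the vectors $d_{x_k}(\beta^js)$, $j=0,1,\dots$, that passes the Armijo test.
\end{ur}

\begin{ur}[Constant Stepsize]\label{ur-const}
$u_k=d_{x_k}(s)$.
\end{ur}

As in \cite{XW}, we say that $\nabla f$ is \emph{$R$-Lipschitz} with constant $L>0$ if
\[
\|\nabla(f\circ R_x)(v)-\nabla f(x)\|\le L\|v\|\qquad\text{for all }x\in C\text{ and }v\in C_x .
\]
Two conventions hold for the rest of the paper. Under Rules \ref{ur-min}, \ref{ur-dir} and \ref{ur-const}, the bundle is star-shaped. Under Rule \ref{ur-const}, $\nabla f$ is also $R$-Lipschitz and $s<2/L$.

For star-shaped bundles, backtracking always terminates (Lemma \ref{lem-model}). For other bundles, we put $u_k=0$ if Rule \ref{ur-arc} accepts no vector.

\subsection{Stationary points}

\begin{definition}\label{def-stationary}
A point $x\in C$ is \emph{Bouligand stationary} if $df|_x\ge0$ on $T_C(x)$, and \emph{Clarke stationary} if $df|_x\ge0$ on $\hT_C(x)$. On a Lipschitz domain, $x$ is \emph{$(\delta,\varepsilon)$-stationary} if $df|_x(v)\ge-\varepsilon\delta$ for every shift $v$ at $x$ of length $\delta$.
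\end{definition}

The first two notions coincide on regular sets. On $R$-convex sets they agree with the notion in \cite{XW}, by Remark \ref{rk-scope}(2). The third is meant for $\delta\le r(x)$ and is of Goldstein's type. Indeed, take $M=\R^n$ and $R_x(v)=x+v$. By Lemma \ref{lem-shift} and Proposition \ref{prop-cones}(2), it then says that $-\nabla f(x)$ lies within $\varepsilon$ of the closed convex cone generated by the limiting normals at the points $y\in C$ with $|y-x|<\delta$.

To cover all bundles in one statement, we record which directions remain available near a point.

\begin{definition}\label{def-persistent}
For $\bar x\in C$ and $v\in T_{\bar x}M$, choose a continuous vector field $V$ with $V(\bar x)=v$ and put
\[
\rho(v)=\limsup_{x\to\bar x,\ x\in C}\dist(V(x),C_x),
\]
where $x=\bar x$ is allowed. This number does not depend on $V$ and is $1$-Lipschitz in $v$. We call $v$ \emph{persistent} if $\liminf_{\tau\downarrow0}\rho(\tau v)/\tau=0$.
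\end{definition}

\subsection{Convergence results}

\begin{theorem}\label{thm-limit}
Let $\bar x$ be a limit point of a sequence generated by Algorithm \ref{alg} with any of the four rules. Then $df|_{\bar x}(v)\ge0$ for every persistent $v\in T_{\bar x}M$. In particular:
\begin{enumerate}
\item If $C$ is a Lipschitz domain and the bundle is ample, then $\bar x$ is Clarke stationary. If $C$ is also regular, then $\bar x$ is Bouligand stationary.
\item If the bundle is projectively continuous, then $df|_{\bar x}\ge0$ on $C_{\bar x}$.
\item If $C$ is any closed set, $C_x=D_x$, and Rule \ref{ur-arc} is used, then $\bar x$ is Bouligand stationary.
\end{enumerate}
\end{theorem}

Part (2) gives Propositions 3.7 and 3.9 of \cite{XW}. Part (1) has the following converse.

\begin{corollary}\label{cor-iff}
Fix a retraction and one of Rules \ref{ur-min}--\ref{ur-arc}. For a closed set $C\subset M$, the following are equivalent.
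\begin{enumerate}
\item $C$ is a regular Lipschitz domain.
\item $C$ carries a solid, projectively continuous feasible bundle such that, for every $C^1$ objective and every $x_0\in C$, all limit points of Algorithm \ref{alg} are Bouligand stationary.
\end{enumerate}
\end{corollary}

For the iteration bound, set
\[
c_*=\begin{cases}
\frac12\min\{1,\frac1{Ls}\}&\text{for Rule \ref{ur-min}},\\[2pt]
\sigma\min\{1,\frac{2\beta(1-\sigma)}{Ls}\}&\text{for Rules \ref{ur-dir} and \ref{ur-arc}},\\[2pt]
1-\frac{Ls}2&\text{for Rule \ref{ur-const}}.
\end{cases}
\]

\begin{theorem}\label{thm-complexity}
Let $C$ be a Lipschitz domain with an ample bundle, and let $\nabla f$ be $R$-Lipschitz with constant $L$. Denote by $N(\delta,\varepsilon)$ the number of indices $k$ for which $x_k$ is not $(\delta,\varepsilon)$-stationary.
\begin{enumerate}
\item If $C_x\supset G_x$ for all $x\in C$, then
\[
N(\delta,\varepsilon)\le\frac{2\,(f(x_0)-\inf_Cf)}{c_*\,\varepsilon\min\{\delta,s\varepsilon\}} .
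\]
\item For any ample bundle, $N(\delta,\varepsilon)=O\big(1/(\varepsilon\min\{\delta,\varepsilon\})\big)$ if the iterates stay in a compact set.
\end{enumerate}
\end{theorem}

For $\delta=\varepsilon$ the bound has order $\varepsilon^{-2}$, which is the optimal dimension-free order even without constraints \cite{CDHS}. In part (1), the shape of $C$ enters only through the range $\delta\le r(x)$.

\begin{theorem}\label{thm-whole}
Let $C$ be a Lipschitz domain with an ample bundle, and let $R$ be $C^2$. If Rule \ref{ur-min} is used, assume that $\nabla f$ is $R$-Lipschitz. Suppose that $\{x_k\}$ has a limit point $\bar x$, and that $C$ and $f$ are subanalytic in some smooth chart around $\bar x$. Then
\[
\sum_{k}\dist(x_k,x_{k+1})<\infty ,
\]
and the whole sequence converges to the Clarke stationary point $\bar x$. Whenever $\nabla f$ is $R$-Lipschitz, there is moreover a $\theta\in(0,1)$ such that
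\[
f(x_k)-f(\bar x)=O(k^{-1/\theta}),\qquad \dist(x_k,\bar x)=O(k^{-(1-\theta)/(2\theta)}).
\]
\end{theorem}

Under the two Armijo rules, the convergence in Theorem \ref{thm-whole} needs no Lipschitz condition on $\nabla f$. The metric, the retraction and the bundle need not be subanalytic. Our last result shows that two restrictions above are real.

\begin{proposition}\label{prop-examples}
\leavevmode
\begin{enumerate}
\item Ampleness in Theorem \ref{thm-whole} cannot be replaced by the axioms of \cite{XW}. On the half-cylinder $S^1\times[0,\infty)$, with the height as objective, there is an $R$-convexity bundle for which each of the four rules generates a sequence whose limit set is a circle.
\item In Theorem \ref{thm-limit}(1), no convex bundle can guarantee in general that $-\nabla f(\bar x)$ is a limiting normal. There is a semialgebraic Lipschitz domain in $\R^3$ on which, for every retraction and every convex feasible bundle, continuous or not, this fails for some linear objective and some starting point.
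\end{enumerate}
\end{proposition}

Theorem \ref{thm-existence} is proved in Appendix \ref{app-sets}, and the results of this section in Appendix \ref{app-alg}.

\section{Application: Weighted Low-Rank Approximation with Homogeneous Constraints}\label{sec-wlra}

We use the parametrization of \cite[Section 4]{XW}. Let $\M=\St(m,p)\times\R^p\times\St(n,p)$ carry the product metric, and let $R$ be any smooth retraction on $\M$, such as the QR-based or the polar-based one. For $x=(U,\mathbf{x},V)\in\M$, put $P(x)=U\,\mathrm{diag}(\mathbf{x})V^T$. Let $\phi:\R^{m\times n}\to\R$ be Lipschitz, semialgebraic, positively homogeneous of degree one, and positive away from $0$.

\begin{problem}\label{prob-wlra}
Given data $a_{i,j}$ and weights $w_{i,j}\ge0$, minimize
\[
H(x)=\sum_{i,j}w_{i,j}\big(a_{i,j}-P(x)_{i,j}\big)^2\qquad\text{over}\qquad C^\phi=\{x\in\M:\phi(P(x))\le1\}.
\]
\end{problem}

In \cite{XW}, $\phi$ is a multiple of the Frobenius norm. A multiple of the maximum norm bounds every entry, as is natural for centered pixel values. To exempt $N$ entries from such a bound, take the maximum of $\|P\|_F/b_1$ and the $(N+1)$-st largest of the numbers $|P_{i,j}|/b_2$. This last function is in general neither smooth nor convex.

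When $\phi$ is a norm, there are explicit fibers. Choose $\Lambda>0$ such that
\[
\phi\big(P(R_x(v))-P(x)-dP|_x(v)\big)\le\Lambda\|v\|^2\qquad\text{for }x\in C^\phi\text{ and }\|v\|\le1,
\]
and put, in the manner of \cite{AST,DDS},
\begin{equation}\label{eq-balls}
C_x=\big\{v\in T_x\M:\ \|v\|\le1,\ \ \phi\big(P(x)+dP|_x(v)\big)+\Lambda\|v\|^2\le1\big\}.
\end{equation}

\begin{proposition}\label{prop-wlra}
The set $C^\phi$ is a compact Lipschitz domain. With the shift bundle, any of the four rules and any starting point, Algorithm \ref{alg} converges to a single Clarke stationary point of Problem \ref{prob-wlra}, at the rates of Theorems \ref{thm-complexity}(2) and \ref{thm-whole}. If $\phi$ is a norm, the same holds for the convex bundle \eqref{eq-balls}, and the limit is Bouligand stationary.
\end{proposition}

Proposition \ref{prop-wlra} is proved in Appendix \ref{app-wlra}.

\section{Conclusion and Final Remarks}

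Retraction-based gradient projection with convex subproblems does not need a convex feasible set. With continuous solid fibers it applies exactly to Lipschitz domains, and it reaches Bouligand stationarity exactly on the regular ones, whatever the retraction. Replacing local surjectivity by ampleness also yields iteration bounds and convergence of the iterates.

\textbf{Limitations.} Theorem \ref{thm-complexity} counts iterations. We do not claim that projection onto $G_x$ is cheap for a general Lipschitz domain; in practice one would look for an explicit ample bundle such as \eqref{eq-balls}. Our characterization concerns solid fibers, so equality constraints should be built into $M$. Sets with empty interior are covered only by Theorem \ref{thm-limit}. We have not proved Theorem \ref{thm-whole} for retractions that are only $C^1$, or for the limited minimization rule without an $R$-Lipschitz gradient.

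\begin{thebibliography}{99}\small
\bibitem{AMA} P.-A. Absil, R. Mahony and B. Andrews. Convergence of the iterates of descent methods for analytic cost functions. \emph{SIAM J. Optim.} 16 (2005), 531--547.
\bibitem{AST} A. Auslender, R. Shefi and M. Teboulle. A moving balls approximation method for a class of smooth constrained minimization problems. \emph{SIAM J. Optim.} 20 (2010), 3232--3259.
\bibitem{Bertsekas} D. P. Bertsekas. \emph{Nonlinear Programming}, 3rd edition. Athena Scientific, 2016.
\bibitem{BP} J. Bolte and E. Pauwels. Majorization-minimization procedures and convergence of SQP methods for semi-algebraic and tame programs. \emph{Math. Oper. Res.} 41 (2016), 442--465.
\bibitem{CDHS} Y. Carmon, J. C. Duchi, O. Hinder and A. Sidford. Lower bounds for finding stationary points I. \emph{Math. Program.} 184 (2020), 71--120.
\bibitem{DDS} D. Davis, D. Drusvyatskiy and Z. Shi. Stochastic optimization over proximally smooth sets. arXiv:2002.06309.
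\bibitem{vdD} L. van den Dries. A generalization of the Tarski--Seidenberg theorem, and some nondefinability results. \emph{Bull. Amer. Math. Soc.} 15 (1986), 189--193.
\bibitem{vdDM} L. van den Dries and C. Miller. Geometric categories and o-minimal structures. \emph{Duke Math. J.} 84 (1996), 497--540.
\bibitem{FGGL} O. P. Ferreira, M. L. N. Gon\c{c}alves, A. M. Gonz\'alez and M. S. Louzeiro. Projected gradient method on Hadamard manifolds. arXiv:2609.00540.
\bibitem{Goldstein} A. A. Goldstein. Optimization of Lipschitz continuous functions. \emph{Math. Program.} 13 (1977), 14--22.
\bibitem{GJ} B. Grimmer and Z. Jia. Goldstein stationarity in Lipschitz constrained optimization. \emph{Optim. Lett.} 19 (2025).
\bibitem{Kurdyka} K. Kurdyka. On gradients of functions definable in o-minimal structures. \emph{Ann. Inst. Fourier} 48 (1998), 769--783.
\bibitem{LKB} E. Levin, J. Kileel and N. Boumal. Finding stationary points on bounded-rank matrices: a geometric hurdle and a smooth remedy. \emph{Math. Program.} 199 (2023), 831--864.
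\bibitem{OW} G. Olikier and I. Waldspurger. Projected gradient descent accumulates at Bouligand stationary points. \emph{SIAM J. Optim.} 35 (2025). arXiv:2403.02530.
\bibitem{Rock} R. T. Rockafellar. Clarke's tangent cones and the boundaries of closed sets in $\R^n$. \emph{Nonlinear Anal.} 3 (1979), 145--154.
\bibitem{RW} R. T. Rockafellar and R. J.-B. Wets. \emph{Variational Analysis}. Springer, 1998.
\bibitem{XW} C. Xu and H. Wu. Retraction-based gradient projection algorithms on manifolds. arXiv:2609.30885.
\end{thebibliography}

\appendix

\section{Proofs of Results in Section \ref{sec-sets}}\label{app-sets}

In the four lemmas below, $C$ is a Lipschitz domain. We often use the inclusion $\hT_C(x)+\Hy_x\subset\Hy_x$, which holds because $\hT_C(x)$ is a convex cone.

\begin{lemma}\label{lem-radius}
There is a continuous $r:C\to(0,\infty)$ satisfying \eqref{eq-radius}.
\end{lemma}

\begin{proof}
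Given $\bar x\in C$, take a continuous vector field $E$ with $E(\bar x)\in\Hy_{\bar x}$. The vector $dR_x|_y(E(x))$ depends continuously on $(x,y)$, equals $E(\bar x)$ at $(\bar x,0)$, and lies in $TM|_C$ when $y\in D_x$. Since $\Hy$ is open in $TM|_C$ and invertibility is an open condition, \eqref{eq-radius} holds near $\bar x$ with $e_x=E(x)$ and a constant radius. Average these constants with a subordinate partition of unity on $C$. At each point, the average is at most one of the radii valid there, and is therefore valid too.
\end{proof}

\begin{lemma}\label{lem-shift}
A vector $v\in T_xM$ with $\|v\|\le r(x)$ is a shift if and only if
\[
dR_x|_y(v)\in\hT_C(R_x(y))\qquad\text{for all }y\in D_x\text{ with }\|y\|<\|v\| .
\]
\end{lemma}

\begin{proof}
Let $B$ be the open ball of radius $\|v\|$ in $T_xM$. Near each $y\in D_x\cap B$, the map $R_x$ is a diffeomorphism taking $D_x$ to $C$. So the condition says that $v\in\hT_{D_x}(y)$ for all $y\in D_x\cap B$. A shift has this property: take $v_j=v$ in the definition of the Clarke cone.

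Conversely, assume the condition, and let $y\in D_x\cap B$ and $y+\tau v\in B$ with $\tau\geq0$. For small $\eta>0$, the vector $u=v+\eta e_x$ satisfies $y+\tau u\in B$. By \eqref{eq-radius}, it is interior to the Clarke cone of $D_x$ at every point of $D_x\cap B$. Let $\tau'$ be the largest number in $[0,\tau]$ with $y+\tau'u\in D_x$. Proposition \ref{prop-cones}(3), applied at $y+\tau' u$, excludes $\tau'<\tau$. Hence $y+\tau u\in D_x$. Letting $\eta\to0$ gives $y+\tau v\in D_x$.
\end{proof}

The next lemma is the reason that convex fibers exist over a nonconvex set. A combination of shifts can be carried out one shift at a time, from the shortest to the longest.

\begin{lemma}\label{lem-feasible}
$G_x\subset D_x$ for every $x\in C$.
\end{lemma}

\begin{proof}
Since $D_x$ is closed and contains $0$, it suffices to treat $\sum_{i=1}^N\lambda_iv_i$, where $\lambda_i\ge0$, $\sum_i\lambda_i<1$, and the $v_i$ are shifts with $0<\|v_1\|\le\dots\le\|v_N\|$. Put $y_j=\sum_{i\le j}\lambda_iv_i$ and $y_0=0$. Both $y_{j-1}$ and $y_j=y_{j-1}+\lambda_jv_j$ have norm less than $\|v_j\|$. As $v_j$ is a shift, $y_{j-1}\in D_x$ implies $y_j\in D_x$. By induction, $y_N\in D_x$.
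\end{proof}

\begin{lemma}\label{lem-continuity}
Let $x_j\to\bar x$ in $C$.
\begin{enumerate}
\item If $v_j\in S_{x_j}$ and $v_j\to v$, then $v\in S_{\bar x}$.
\item Every $v\in S_{\bar x}$ is the limit of a sequence $v_j\in S_{x_j}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Continuity of $r$ gives $\|v\|\le r(\bar x)$. Let $y\in D_{\bar x}$ and $\tau\ge0$ satisfy $\|y\|<\|v\|$ and $\|y+\tau v\|<\|v\|$. Since $dR_{\bar x}|_y$ is invertible, the Implicit Function Theorem gives, for large $j$, vectors $y_j\in T_{x_j}M$ with $y_j\to y$ and $R_{x_j}(y_j)=R_{\bar x}(y)\in C$. For large $j$, both $y_j$ and $y_j+\tau v_j$ have norm less than $\|v_j\|$. Hence $R_{x_j}(y_j+\tau v_j)\in C$. In the limit, $y+\tau v\in D_{\bar x}$.

(2) We may assume $v\ne0$. Fix $0<t<\|v\|$ and a small $\eta>0$, put $u=v+\eta e_{\bar x}\neq0$, and choose $u_j\in T_{x_j}M$ with $u_j\to u$. We claim that, for large $j$,
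\[
dR_{x_j}|_y(u_j)\in\Hy\qquad\text{for all }y\in D_{x_j}\text{ with }\|y\|\le t .
\]
Otherwise, a subsequence of counterexamples converges to some $y\in D_{\bar x}$ with $\|y\|\le t$. Lemma \ref{lem-shift} and \eqref{eq-radius} give $dR_{\bar x}|_y(u)\in\Hy$, which contradicts the openness of $\Hy$.

By the claim and Lemma \ref{lem-shift}, $tu_j/\|u_j\|\in S_{x_j}$ for large $j$. So $tu/\|u\|$ is a limit of the required kind. The set of such limits is closed, and we conclude by letting $\eta\to0$ and $t\to\|v\|$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-existence}]
(1) By Lemma \ref{lem-continuity}(1), $S_x$ is compact, and hence so is $G_x$. By Lemma \ref{lem-feasible}, $\{G_x\}$ is a convex feasible bundle. Both parts of Lemma \ref{lem-continuity} pass to convex hulls, the first by Carath\'eodory's theorem and the local boundedness of $r$.

Let $(x_j,w_j)\to(\bar x,w)$ in $TM|_C$. The vectors $\Pi_{G_{x_j}}(w_j)$ are bounded. Any cluster point $d$ lies in $G_{\bar x}$ by the first part. By the second part, $\|w-d\|\le\|w-v\|$ for all $v\in G_{\bar x}$. So $d=\Pi_{G_{\bar x}}(w)$, which proves projective continuity.

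Lemma \ref{lem-shift} with $y=0$ gives $S_x\subset\hT_C(x)$, so $G_x\subset\hT_C(x)$. The same lemma and the openness of $\Hy$ show that every $v\in\Hy_x$ satisfies $\tau v\in S_x$ for all small $\tau>0$. As $\Hy_x$ is dense in $\hT_C(x)$, the closed cone generated by $G_x$ is $\hT_C(x)$. Finally, $G_x$ is convex, contains $0$ and spans $T_xM$, so it has nonempty interior.

(2) If $v\in C_x$, then $t\mapsto R_x(tv)$, $t\in[0,1]$, is a curve in $C$ with initial velocity $v$. So $C_x\subset T_C(x)$. Now let $v\in C_{\bar x}$ and $x_j\to\bar x$ in $C$, and choose $w_j\in T_{x_j}M$ with $w_j\to v$. The vectors $\Pi_{C_{x_j}}(w_j)\in T_C(x_j)$ converge to $v$. Proposition \ref{prop-cones}(1) gives $v\in\hT_C(\bar x)$. In particular, if the fibers are solid, then $C$ is a Lipschitz domain.
\end{proof}

\section{Proofs of Results in Section \ref{sec-alg}}\label{app-alg}

For $x\in C$, $v\in T_xM$ and $t>0$, write
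\[
q_x(v)=-\langle\nabla f(x),v\rangle,\qquad
\mu_t(x)=\max_{v\in C_x}\Big\{q_x(v)-\frac{\|v\|^2}{2t}\Big\}.
\]
Completing the square shows that the maximizers are exactly the possible choices of $d_x(t)$. Clearly $\mu_t(x)\geq0$, and $\mu_t(x)$ is nondecreasing in $t$. Since $f\circ R$ is $C^1$, for every compact $K\subset C$ there is a nondecreasing function $\omega$ with $\omega(0+)=0$ such that
\begin{equation}\label{eq-taylor}
|f(x)-f(R_x(u))-q_x(u)|\le\omega(\|u\|)\|u\|\qquad\text{for }x\in K,\ u\in T_xM .
\end{equation}

\subsection{Estimates for one step}

\begin{lemma}\label{lem-model}
Let $d=d_x(t)$.
\begin{enumerate}
\item $q_x(d)\ge\mu_t(x)$, \ $q_x(d)\ge\|d\|\sqrt{2\mu_t(x)/t}$, \ and $\|d\|\le2t\|\nabla f(x)\|$.
\item If the bundle is star-shaped, then $\|d\|^2\le t\,q_x(d)$, and $\mu_{\alpha t}(x)\ge\alpha\mu_t(x)$ for $\alpha\in(0,1]$.
\item If the bundle is star-shaped, $\alpha\in(0,1]$, and $u$ is $\alpha d_x(s)$ or $d_x(\alpha s)$, then
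\begin{equation}\label{eq-trial}
q_x(u)\ge\alpha\mu_s(x),\qquad q_x(u)\ge\|u\|\sqrt{2\mu_s(x)/s},\qquad \|u\|^2\le\alpha s\,q_x(u).
\end{equation}
Moreover, both Armijo rules terminate.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (1) follows from the identity $q_x(d)=\mu_t(x)+\|d\|^2/(2t)$, using the inequality of arithmetic and geometric means for the second estimate.

For (2), the function $\alpha\mapsto\alpha q_x(d)-\alpha^2\|d\|^2/(2t)$ attains its maximum on $[0,1]$ at $1$, so its derivative there is nonnegative. Testing $\alpha d$ in the definition of $\mu_{\alpha t}(x)$ gives the second claim.

The inequalities \eqref{eq-trial} follow from (1) and (2) with $t=s$ or $t=\alpha s$. If $\mu_s(x)=0$, then $d_x(s)=0$ by (2) and the identity above, so the first trial passes. Otherwise, the second inequality in \eqref{eq-trial} and \eqref{eq-taylor} show that all sufficiently short trial vectors pass.
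\end{proof}

\begin{lemma}\label{lem-decrease}
If the bundle is star-shaped and $\nabla f$ is $R$-Lipschitz, then each of the four rules satisfies
\[
f(x_k)-f(x_{k+1})\ge c_*\max\{\mu_s(x_k),\,q_{x_k}(u_k)\}.
\]
\end{lemma}

\begin{proof}
Put $x=x_k$ and let $u$ be as in Lemma \ref{lem-model}(3). Integrating along the segment from $0$ to $u$ and using \eqref{eq-trial}, we get
\[
f(x)-f(R_x(u))\ge q_x(u)-\frac L2\|u\|^2\ge\Big(1-\frac{L\alpha s}2\Big)q_x(u).
\]
For Rule \ref{ur-const}, take $\alpha=1$.

For the Armijo rules, the test is passed once $\alpha\le2(1-\sigma)/(Ls)$. So the accepted $\alpha$ is at least $c_*/\sigma$, and the decrease is at least $\sigma q_x(u_k)\ge\sigma\alpha\mu_s(x)$.

For Rule \ref{ur-min}, comparison with $\alpha=\min\{1,1/(Ls)\}$ gives a decrease of at least $c_*q_x(d_x(s))$. Finally, $q_x(d_x(s))$ is at least as large as both $\mu_s(x)$ and $q_x(u_k)$.
\end{proof}

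In particular, $\{f(x_k)\}$ is nonincreasing under Rule \ref{ur-const}. Under the other rules this is immediate.

\subsection{Limit points}

\begin{proof}[Proof of Theorem \ref{thm-limit}]
By monotonicity, $f(x_k)\to f(\bar x)$, so $f(x_k)-f(x_{k+1})\to0$. Suppose that a persistent unit vector $v$ has $\varepsilon:=q_{\bar x}(v)>0$. We will show that a step from any point near $\bar x$ decreases $f$ by at least a fixed positive amount, which is a contradiction.

There are arbitrarily small $\tau>0$ with $\rho(\tau v)\le\varepsilon\tau/(2\|\nabla f(\bar x)\|)\le\tau$. For such a $\tau$, let $t$ be the number of the form $\beta^js$ in $[8\tau/\varepsilon,\,8\tau/(\beta\varepsilon))$. Testing a point of $C_x$ nearest to $\tau V(x)$, with $V$ as in Definition \ref{def-persistent}, gives
\[
\liminf_{x\to\bar x,\ x\in C}\mu_t(x)\ge\frac{\varepsilon\tau}2-\frac{(2\tau)^2}{2t}\ge\frac{\varepsilon\tau}4>ct,\qquad c:=\frac{\beta\varepsilon^2}{32}.
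\]
Fix a compact neighborhood $K$ of $\bar x$ in $C$. Let $\ell=\max_K\|\nabla f\|$, and let $\omega$ be as in \eqref{eq-taylor}. Since $c$ does not depend on $\tau$, we can fix one such $t$ with $\omega(2t\ell)\le(1-\sigma)\sqrt{2c}$. Let $U\subset K$ be a neighborhood of $\bar x$ in $C$ on which $\mu_t>ct$, and consider a step from $x\in U$.

\textbf{Rule \ref{ur-arc}.} By Lemma \ref{lem-model}(1), $d=d_x(t)$ satisfies $q_x(d)\ge\sqrt{2c}\,\|d\|$ and $\|d\|\le2t\ell$. By \eqref{eq-taylor}, it passes the Armijo test. So the rule accepts $d_x(t')$ for some $t'\ge t$, and the decrease is at least $\sigma\mu_{t'}(x)\ge\sigma ct$.

\textbf{Rule \ref{ur-dir}.} Here $d=d_x(s)$ satisfies $q_x(d)\ge\mu_s(x)\ge ct$ and $\|d\|\le2s\ell$. Fix a power $\alpha_0$ of $\beta$ with $2s\ell\,\omega(2s\ell\alpha_0)\le(1-\sigma)ct$. By \eqref{eq-taylor}, $\alpha_0d$ passes the test. So the decrease is at least $\sigma\alpha_0ct$.

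\textbf{Rule \ref{ur-min}.} The decrease is at least that of Rule \ref{ur-dir} along the same vector $d_x(s)$.

\textbf{Rule \ref{ur-const}.} By Lemma \ref{lem-decrease}, the decrease is at least $c_*ct$.

This proves the first assertion. It remains to find enough persistent vectors in each of the three cases.

(1) Let $v\in\Hy_{\bar x}$. Then $\tau v\in S_{\bar x}$ for small $\tau>0$, as seen in the proof of Theorem \ref{thm-existence}. Lemma \ref{lem-continuity}(2) and ampleness on a compact neighborhood of $\bar x$ give $\rho(\kappa\tau v)\le\Lambda\tau^2\|v\|^2$. So $v$ is persistent. Since $\Hy_{\bar x}$ is dense in $\hT_C(\bar x)$, the point $\bar x$ is Clarke stationary.

(2) Projective continuity gives $\rho=0$ on $C_{\bar x}$, so all vectors of $C_{\bar x}$ are persistent.

(3) Let $v\in T_C(\bar x)=T_{D_{\bar x}}(0)$, say $y_j/\tau_j\to v$ with $y_j\in D_{\bar x}$ and $\tau_j\downarrow0$. For large $j$, the map $dR_{\bar x}|_{y_j}$ is invertible. Solving $R_x(y)=R_{\bar x}(y_j)$ by the Implicit Function Theorem shows that $\rho(y_j)=0$. Hence $\rho(\tau_jv)\le\|\tau_jv-y_j\|=o(\tau_j)$, and $v$ is persistent.
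\end{proof}

\begin{proof}[Proof of Corollary \ref{cor-iff}]
If (1) holds, the shift bundle satisfies (2), by Theorems \ref{thm-existence}(1) and \ref{thm-limit}(1).

Assume (2). By Theorem \ref{thm-existence}(2), $C$ is a Lipschitz domain and $C_x\subset\hT_C(x)$. Given $x\in C$ and $n\in\hT_C(x)^\circ$, choose a smooth $f$ with $\nabla f(x)=-n$. Then $q_x\le0$ on $C_x$, so $d_x(s)=0$ and the sequence started at $x$ is constant. Thus $x$ is Bouligand stationary, that is, $n\in T_C(x)^\circ$. Taking polars gives $T_C(x)\subset\hT_C(x)$, so $C$ is regular.
\end{proof}

\subsection{The iteration bound}

Let the bundle be ample and let $K\subset C$ be compact. For $x\in K$ and $v\in S_x$, a point of $C_x$ nearest to $\kappa v$ lies within $\Lambda\|v\|^2$ of $\kappa v$. Its norm is at most $2\|v\|$, because $0\in C_x$. Therefore
\begin{equation}\label{eq-ample}
\mu_s(x)\ge\kappa\,q_x(v)-\Lambda'\|v\|^2,\qquad \Lambda':=\Lambda\max_K\|\nabla f\|+\frac2s .
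\end{equation}

\begin{proof}[Proof of Theorem \ref{thm-complexity}]
By Lemma \ref{lem-decrease}, $c_*\sum_k\mu_s(x_k)\le f(x_0)-\inf_kf(x_k)$. If $x$ is not $(\delta,\varepsilon)$-stationary, then for every $\tau\in(0,\delta]$ there is a shift $v$ at $x$ with $\|v\|=\tau$ and $q_x(v)\ge\varepsilon\tau$.

In case (1) we have $v\in C_x$. The choice $\tau=\min\{\delta,s\varepsilon\}$ gives $\mu_s(x)\ge\varepsilon\tau-\tau^2/(2s)\ge\varepsilon\tau/2$.

In case (2), \eqref{eq-ample} with $\tau=\min\{\delta,\kappa\varepsilon/(2\Lambda')\}$ gives $\mu_s(x)\ge\kappa\varepsilon\tau/2$.

Summing over the indices counted by $N(\delta,\varepsilon)$ proves both bounds.
\end{proof}

\subsection{Convergence of the whole sequence}

We work under the hypotheses of Theorem \ref{thm-whole}, in the given chart. We write $|\cdot|$ and $\langle\cdot,\cdot\rangle_0$ for the Euclidean norm and inner product of the chart, use them to form polars, and normalize $f(\bar x)=0$.

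Restricted to a compact ball around $\bar x$, the set $C$ and the function $f$ are globally subanalytic, or \emph{definable} for short. We use the following standard facts \cite{vdD,vdDM}.
\begin{enumerate}
\item A set described by a first-order formula in definable data is definable. A definable subset of $\R$ is a finite union of points and intervals.
\item A definable family of nonempty sets has a definable selection.
\item A bounded definable curve on $(0,\tau_0)$ is, for small $\tau$, a convergent power series in $\tau^{1/N}$ for some integer $N\ge2$.
\end{enumerate}

Since $\Hy$ is open, we can rescale a vector of $\Hy_{\bar x}$ to obtain a vector $e$ and a closed ball $B$ around $\bar x$ such that
\begin{equation}\label{eq-e}
e+w\in\hT_C(y)\qquad\text{whenever }y\in C\cap B\text{ and }|w|\le1 .
\end{equation}
Consequently $\langle n,e\rangle_0\le-|n|$ for $y\in C\cap B$ and $n\in T_C(y)^\circ$. Put
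\[
b=1+\max_{x\in B}|df|_x(e)|,\qquad c_0=\frac1{4b}.
\]

\begin{lemma}\label{lem-direction}
There are $c_1>0$ and $\theta\in(0,1)$ with the following property. For each $x\in C$ near $\bar x$ with $f(x)>0$, there is a vector $u$ such that $|u|\le1$, $q_x(u)\ge c_1f(x)^\theta$, and
\[
u\in\hT_C(y)\qquad\text{for all }y\in C\text{ with }|y-x|<c_0f(x).
\]
\end{lemma}

\begin{proof}
Let $U$ be a closed ball around $\bar x$, so small that $x\in U$ and $|y-x|\leq c_0|f(x)|$ imply $y\in B$. For $x\in C\cap U$ with $f(x)>0$, define
\begin{align*}
\mathcal N(x)&=\{(y,n):\ y\in C,\ |y-x|<c_0f(x),\ n\in T_C(y)^\circ\},\\
\gamma(x)&=\max\{q_x(u):\ |u|\le1,\ \langle n,u\rangle_0\le0\text{ for all }(y,n)\in\mathcal N(x)\}.
\end{align*}
The ball in the definition of $\mathcal N(x)$ is open. So, by Proposition \ref{prop-cones}(2), every admissible $u$ lies in all the required Clarke cones. It remains to bound the definable function $\gamma$ from below.

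The definable set $f(C\cap U)$ either misses or contains an interval $(0,\tau_0)$. In the first case there is nothing to prove. In the second, put
\[
\psi(\tau)=\inf\{\gamma(x):x\in C\cap U,\ f(x)=\tau\},
\]
and select a definable curve $x(\tau)\in C\cap U$ with $f(x(\tau))=\tau$ and $\gamma(x(\tau))\le\psi(\tau)+\tau$. By fact (3), for small $\tau$,
\[
df|_{x(\tau)}(x'(\tau))=1,\qquad |x'(\tau)|=O(\tau^{-\theta}),\qquad\theta:=1-\frac1N .
\]
We claim that, for all small $\tau$,
\begin{equation}\label{eq-claim}
\langle n,-x'(\tau)\rangle_0\le2c_0|n|\qquad\text{for all }(y,n)\in\mathcal N(x(\tau)).
\end{equation}
If not, then \eqref{eq-claim} fails for all small $\tau$ by fact (1), and we can select definable counterexamples $(y(\tau),n(\tau))$. Since $|y(\tau)-x(\tau)|<c_0\tau$, fact (3) shows that the series of $y(\tau)-x(\tau)$ consists of a term $a\tau$ with $|a|\le c_0$ and terms of higher order. Thus $|y'(\tau)-x'(\tau)|\le2c_0$ for small $\tau$. The curve $y$ lies in $C$, so $\pm y'(\tau)\in T_C(y(\tau))$ and $\langle n(\tau),y'(\tau)\rangle_0=0$. Hence
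\[
\langle n(\tau),-x'(\tau)\rangle_0=\langle n(\tau),y'(\tau)-x'(\tau)\rangle_0\le2c_0|n(\tau)|,
\]
a contradiction. This proves \eqref{eq-claim}.

Now put $w=-x'(\tau)+2c_0e$. By \eqref{eq-claim} and the choice of $e$, we have $\langle n,w\rangle_0\le0$ for all $(y,n)\in\mathcal N(x(\tau))$. Also $q_{x(\tau)}(w)\ge1-2c_0b=\frac12$ and $|w|=O(\tau^{-\theta})$. Testing $w/|w|$ gives $\gamma(x(\tau))\ge2c_1\tau^\theta$ for some $c_1>0$. Therefore $\psi(\tau)\ge2c_1\tau^\theta-\tau\ge c_1\tau^\theta$ for small $\tau$.
\end{proof}

\begin{lemma}\label{lem-lojasiewicz}
There is a $c_2>0$ such that $\mu_s(x)\ge c_2f(x)^{1+\theta}$ for all $x\in C$ near $\bar x$ with $f(x)>0$.
\end{lemma}

\begin{proof}
Write $F=f(x)$, which tends to $0$ as $x\to\bar x$. Take $u$ from Lemma \ref{lem-direction}, and put $w=u+\eta e$ with $\eta=c_1F^\theta/(2b)$. Then $q_x(w)\ge c_1F^\theta/2$, and $|w|\le2$ for $x$ near $\bar x$. By \eqref{eq-e}, the closed ball of radius $\eta$ around $w$ lies in $\hT_C(z)$ for every $z\in C$ with $|z-x|<c_0F$.

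Fix $c_3>0$ so small that, for $x$ near $\bar x$ and $y\in T_xM$, the bound $\|y\|<c_3F$ implies $|R_x(y)-x|<c_0F$. Since $R$ is $C^2$, such $y$ also satisfy $|dR_x|_y(w)-w|=O(F)$. Because $\theta<1$, this is at most $\eta$ for $x$ near $\bar x$. Moreover $c_3F\le r(x)$ there.

By Lemma \ref{lem-shift}, $v=c_3Fw/\|w\|$ is a shift at $x$. We have $\|v\|^2=c_3^2F^2$, and $q_x(v)$ is bounded below by a positive multiple of $F^{1+\theta}$. The lemma follows from \eqref{eq-ample}, again because $\theta<1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-whole}]
Put $F_k=f(x_k)$, so that $F_k\downarrow0$. By the Armijo test or by Lemma \ref{lem-decrease}, there is a $c>0$ with $F_k-F_{k+1}\ge c\,q_{x_k}(u_k)$ for all $k$. By \eqref{eq-trial}, $\|u_k\|^2\le(s/c)(F_k-F_{k+1})\to0$. If some $F_k$ is zero, the sequence is constant from then on and we are done. So assume $F_k>0$ for all $k$.

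Let $U$ be the intersection of $C$ with a small Riemannian ball of radius $2\varepsilon$ around $\bar x$, on which Lemma \ref{lem-lojasiewicz} applies. For large $k$ with $x_k\in U$, we have $\dist(x_k,x_{k+1})\le2\|u_k\|$. Put $\nu=(1-\theta)/2$. Concavity of $t^\nu$, \eqref{eq-trial} and Lemma \ref{lem-lojasiewicz} give, for such $k$,
\[
F_k^\nu-F_{k+1}^\nu\ge\nu F_k^{\nu-1}(F_k-F_{k+1})
\ge\nu cF_k^{\nu-1}\|u_k\|\sqrt{2c_2F_k^{1+\theta}/s}
=\nu c\sqrt{2c_2/s}\,\|u_k\| .
\]
Hence there is an $A>0$ such that
\begin{equation}\label{eq-length}
\dist(x_k,x_{k+1})\le A\,(F_k^\nu-F_{k+1}^\nu)\qquad\text{for large }k\text{ with }x_k\in U .
\end{equation}
Choose a large $k_0$ with $\dist(x_{k_0},\bar x)<\varepsilon$ and $AF_{k_0}^\nu<\varepsilon$. By \eqref{eq-length} and induction, $x_k\in U$ for all $k\ge k_0$. Summing \eqref{eq-length} shows that the sequence has finite length. So it converges to $\bar x$, and $\dist(x_k,\bar x)\le AF_k^\nu$ for $k\geq k_0$. The limit is Clarke stationary by Theorem \ref{thm-limit}(1).

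If $\nabla f$ is $R$-Lipschitz, Lemmas \ref{lem-decrease} and \ref{lem-lojasiewicz} give $F_k-F_{k+1}\ge c_*c_2F_k^{1+\theta}$ for $k\ge k_0$. By convexity of $t^{-\theta}$, this implies $F_{k+1}^{-\theta}-F_k^{-\theta}\ge\theta c_*c_2$. Thus $F_k=O(k^{-1/\theta})$, and the bound on $\dist(x_k,\bar x)$ follows.
\end{proof}

\subsection{The two examples}

\begin{proof}[Proof of Proposition \ref{prop-examples}]
(1) Let $M=(\R/\mathbb Z)\times\R$ with the flat metric and the retraction $R_{(\vartheta,z)}(a,b)=(\vartheta+a,z+b)$. Let $C=\{z\ge0\}$, $f=z$, and
\[
C_{(\vartheta,z)}=\{(a,b):\ b\ge-z,\ \ b+za\ge-z^2\}.
\]
These fibers are closed, convex and feasible. They contain a neighborhood of $0$ when $z>0$ and equal $\{b\ge0\}$ when $z=0$, so the bundle is locally surjective. The two inequalities have continuous coefficients, and $(0,1)$ satisfies both strictly. Hence the fibers have the two properties in Lemma \ref{lem-continuity}, and projective continuity follows as in the proof of Theorem \ref{thm-existence}.

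If $0<z<\min\{\sqrt s,1/(1+s)\}$, the projection of $(0,-s)$ onto the second half-plane is
\[
d=\Big(\frac{z(s-z^2)}{1+z^2},\ -\frac{(1+s)z^2}{1+z^2}\Big).
\]
This vector satisfies the first inequality strictly, so it is the projection onto the fiber. Each $f\circ R_x$ is affine, so any $L>0$ is admissible and all four rules take the step $d$. Starting from such a height, we get $z_k\downarrow0$ and $1/z_{k+1}-1/z_k\to1+s$. The angular increments are therefore positive and asymptotic to $s/((1+s)k)$. They tend to $0$ and have infinite sum, so every point of $\{z=0\}$ is a limit point.

(2) Identify $\R^2$ with $\mathbb C$, and let $C\subset\R^3$ be the epigraph of $\varphi(\varrho e^{i\vartheta})=\varrho\cos3\vartheta$. This function is Lipschitz, semialgebraic, positively homogeneous, odd and not linear. It therefore has neither a linear majorant nor a linear minorant. So the cone $T_C(0)=C$ contains no half-space through $0$, and $C^\circ=\{0\}$.

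It follows that the limiting normals at $0$ are the nonnegative multiples of the vectors $(\xi,-1)$, where $\xi$ runs over the gradients $2e^{-2i\vartheta}-e^{4i\vartheta}$ of $\varphi$. These gradients form a closed analytic curve that lies in no line, and hence contains no segment. So a convex cone of limiting normals is a ray or $\{0\}$.

For any retraction and any convex feasible bundle, the closed convex cone $K$ generated by $C_0$ lies in $T_C(0)=C$. Since $K$ contains no half-space, $K^\circ$ is neither a ray nor $\{0\}$. Thus $K^\circ$ contains a vector $n$ that is not a limiting normal. For $f=-\langle n,\cdot\rangle$ and $x_0=0$, the sequence is constant, while $-\nabla f(0)=n$.
\end{proof}

\section{Proof of Proposition \ref{prop-wlra}}\label{app-wlra}

\begin{proof}
The function $\phi$ dominates a positive multiple of the Frobenius norm, and $\|P(x)\|_F=\|\mathbf x\|$. So $C^\phi$ is compact.

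At $x=(U,\mathbf x,V)\in C^\phi$, the vector $e=(0,-\mathbf x,0)$ satisfies $dP|_x(e)=-P(x)$. Let $L_\phi$ be a Lipschitz constant of $\phi$. In a chart, for $x'\in C^\phi$ near $x$, $v$ near $e$ and small $t\ge0$,
\[
\|P(x'+tv)-(1-t)P(x')\|_F\le t/L_\phi ,
\]
and hence $\phi(P(x'+tv))\le(1-t)+t=1$. By Proposition \ref{prop-cones}(3), $e\in\Hy_x$. So $C^\phi$ is a Lipschitz domain.

The set $C^\phi$ and the function $H$ are subanalytic in analytic charts of $\M$. The function $H\circ R$ is smooth, and the fibers under consideration are uniformly bounded over a compact set. So $\nabla H$ is $R$-Lipschitz. Theorems \ref{thm-complexity} and \ref{thm-whole} now give the assertions for the shift bundle.

Let $\phi$ be a norm. The fibers \eqref{eq-balls} are closed and convex and contain $0$. They are feasible by the triangle inequality and the choice of $\Lambda$. To prove ampleness, let $v\in S_x$ be short, and put
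\[
\lambda=5\Lambda\|v\|^2,\qquad v'=(1-\lambda)v+\lambda e .
\]
Uniformly in $x$, we have $\|v'-v\|=O(\|v\|^2)$. So $\lambda\le1$ and $\|v'\|\le2\|v\|\le1$ once $\|v\|$ is below a fixed threshold. Since $v\in D_x$ by Lemma \ref{lem-feasible},
\[
\phi\big(P(x)+dP|_x(v')\big)=(1-\lambda)\,\phi\big(P(x)+dP|_x(v)\big)\le(1-\lambda)(1+\Lambda\|v\|^2)\le1-\Lambda\|v'\|^2 .
\]
Thus $v'\in C_x$. For shifts above the threshold, $\dist(v,C_x)\le\|v\|=O(\|v\|^2)$. So the bundle is ample with $\kappa=1$, and the two theorems apply to it as well.

Finally, the preimage of a closed convex set under a smooth map is regular at every point where no nonzero normal to the convex set annihilates the range of the differential \cite[Theorem 6.14]{RW}. A nonzero normal $Y$ to the unit ball of $\phi$ at $P(x)$ satisfies $\langle Y,P(x)\rangle>0$, so $\langle Y,dP|_x(e)\rangle\ne0$. Hence $C^\phi$ is regular, and the limit is Bouligand stationary.
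\end{proof}

\end{document}
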